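\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\allowdisplaybreaks
\begin{document}

\title{Heavy Traffic Optimal Resource Allocation for Cloud Clusters with Non-Identical Servers and a Single Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cloud computing cluster, each arriving job is routed to a server, and each server decides which of its jobs to run together. Maguluri, Srikant and Ying showed that join-the-shortest-queue (JSQ) routing with MaxWeight scheduling minimizes the workload in heavy traffic when the servers are identical, and left non-identical servers open. We settle that case in their setting: time is slotted, job sizes are bounded, and the arrival rate approaches a relative interior point of a facet of the capacity region. We assume that arrivals have a bounded moment of order $r>2$. We give a necessary and sufficient condition for JSQ with MaxWeight to be optimal, and show that with $M$ servers it can lose a factor arbitrarily close to $M$. We also give a routing algorithm that knows no arrival rates and, with MaxWeight, is throughput optimal and heavy traffic optimal for arbitrary servers. If $r>3$, its mean workload is within an additive constant of the best possible. These results also hold without preemption and with unknown job sizes, provided the sizes of each type are i.i.d.\ with a known distribution.
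\end{abstract}

\section{Introduction}\label{sec:intro}
A cloud provider receives requests for virtual machines, called jobs, and runs them on physical servers. A job occupies fixed amounts of processing power, memory and storage, determined by its type. A combination of jobs that fits on a server is called a configuration. Clusters usually contain several kinds of hardware, so different servers have different configurations.

We study the architecture of \cite{MSY12,MSY}, in which a job is assigned to a server on arrival and waits there. Join-the-shortest-queue (JSQ) routing with MaxWeight scheduling \cite{TE} is throughput optimal in this architecture \cite{MSY12}. Maguluri, Srikant and Ying \cite{MSY} considered arrival rates at distance $\epsilon$ from a single bottleneck facet of the capacity region. Their performance measure is the workload, which is the backlog weighted by the normal of that facet. For identical servers, preemptive service and known job sizes, their bounds put the mean workload within $O(\epsilon^{-1/2})$ of a universal lower bound of order $1/\epsilon$. They posed state-space collapse for non-identical servers as an open problem.

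Much more is known when jobs wait in central queues. MaxWeight minimizes the workload in the diffusion limit \cite{Sto04} and in the steady-state heavy traffic limit \cite{ES}. Hurtado-Lange, Varma and Maguluri \cite{HVM} reduced the additive gap to $O(\log(1/\epsilon))$ for bounded arrivals, both for MaxWeight and for JSQ with one job type. This is the sharpest earlier estimate that we know for these algorithms. Xie et al.\ \cite{XSRG} optimize mean response time with central queues, preemption and known sizes. Non-preemptive throughput optimal algorithms are given in \cite{MS14,PG}, but we know of no heavy traffic optimality result for them.

With routing on arrival, optimal algorithms are known for non-identical servers that run one job at a time. See Stolyar's MinDrift rule \cite{Sto05}, the steady-state analysis in \cite{Xu}, and the data locality models of \cite{WZYTZ,XL}. Those models have no packing constraints. Dai and Lin \cite{DL} treat general processing networks in the diffusion limit, assuming complete resource pooling for the network of all buffers. With non-identical servers, that assumption can fail even when the capacity region has a single bottleneck.

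The difficulty is that a server may be able to host a job type, but only in configurations that waste bottleneck capacity. Adapting a term from \cite{HL}, we call such a type-server pair \emph{non-basic}. JSQ fills a non-basic queue whenever the other queues of that type grow. MaxWeight then has to serve it when the other queues shrink. We prove the following for bounded job sizes, a single bottleneck facet, and arrivals with a bounded moment of order $r>2$.
\begin{enumerate}
\item A new rule, \emph{pruned JSQ}, is heavy traffic optimal with MaxWeight for arbitrary servers (Section \ref{sec:pruned}). Its additive gap is $O(1)$ if $r>3$. It reduces to JSQ when the servers are identical.
\item Ordinary JSQ with MaxWeight is heavy traffic optimal if and only if every non-basic pair has zero weight in the workload (Section \ref{sec:jsq}). It can lose a factor arbitrarily close to the number of servers.
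\item Both statements remain true for a non-preemptive form of MaxWeight that does not observe job sizes, if the sizes of each type are i.i.d.\ with a known distribution.
\end{enumerate}

The proofs follow the three steps of Eryilmaz and Srikant \cite{ES}: a lower bound, state-space collapse, and an upper bound. Collapse onto a cone, and drift identities on such a cone, come from \cite{MS16,HM22}. Exponential test functions are used in \cite{HM20}, and schedules that lag behind MaxWeight are studied in \cite{JM}. Recomputing the configuration only at refresh times is an idea of Maguluri and Srikant \cite{MS14}. The main new ingredients are the pruning rule and a weighted collapse estimate, which shows that the rule seldom uses a wrong set of servers when the queues are long.

\subsection*{Note on Notation}
Vectors indexed by job types are in normal font, and vectors indexed by type-server pairs are in bold. The part of $\bx$ at server $m$ is $x^m\in\mathbb{R}^J$. For a set $S$ of pairs, $\bx_S$ equals $\bx$ on $S$ and zero elsewhere. Norms are Euclidean unless marked otherwise, and $\I$ is the indicator function. A superscript $+$ denotes the value in the next time slot. Unconditional expectations without a time index are in steady state.

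\section{System Model}\label{sec:model}
Time is slotted, and there are $M$ servers and $J$ job types. Server $m$ has a set $\mathcal{S}_m\subset\mathbb{Z}_+^J$ of configurations. We only use that $\mathcal{S}_m$ is finite, non-empty and closed under decreasing coordinates. Let $s_{max}$ be the largest entry of any configuration. Let $A$ be the set of pairs $(j,m)$ such that server $m$ can host a type-$j$ job. Every type is assumed to occur in $A$, and bold vectors vanish outside $A$.

The capacity region is the Minkowski sum $\mathcal{C}=\sum_m\mathcal{C}_m$, where $\mathcal{C}_m$ is the convex hull of $\mathcal{S}_m$. Define
\[
h_m(x)=\max_{s\in\mathcal{S}_m}\ip{x}{s},\qquad H(\bx)=\sum_m h_m(x^m).
\]
These functions are Lipschitz. Configurations consisting of one job show that
\begin{equation}\label{eq:H}
H(\bx)\ge\|\bx\|/\sqrt{JM}\quad\text{for }\bx\ge0.
\end{equation}

A job needs between $1$ and $D_{max}$ slots of service; this number is its size. The lists of arriving jobs are i.i.d.\ across slots, and different types may be correlated. Let $a_j$ be the total size of the type-$j$ arrivals in a slot, and let $\lambda=\E[a]$. For fixed $r>2$, $K<\infty$ and $\epsilon_A>0$, we assume
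\begin{equation}\label{eq:arr}
\E\|a\|^r\le K,\qquad \Prob(a=0)\ge\epsilon_A .
\end{equation}
Let $Q_{j,m}$ be the unfinished type-$j$ work at server $m$ at the start of a slot. Then $\bQ^+=\bQ+\ba-\bs$, where $\ba$ is the work routed in the slot and $s^m\in\mathcal{S}_m$ counts the jobs actually served by server $m$. We consider two modes of operation, and the algorithms use a queue length vector $\bq$ that depends on the mode.
\begin{itemize}
\item \emph{Mode P}, as in \cite{MSY}: sizes are known, preemption is allowed, and $\bq=\bQ$.
\item \emph{Mode NP}: a started job must run until it finishes, and its size is revealed only then. Sizes are independent of each other and of the numbers of arrivals, with a fixed law $\mu_j$ for type $j$. A type-$j$ job that has been served for $k$ slots contributes $\E[D-k\mid D>k]$, $D\sim\mu_j$, to its queue length $q_{j,m}$.
\end{itemize}

To define heavy traffic, fix a facet $\mathcal{F}=\{x\in\mathcal{C}:\ip{c}{x}=b\}$ of $\mathcal{C}$, with outer normal $c\ge0$, $\|c\|=1$ and $b>0$. Fix $\nu$ in the relative interior of $\mathcal{F}$. We consider arrival rates with
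\begin{equation}\label{eq:ht}
\|\lambda-\nu\|\le\epsilon_0,\qquad \epsilon:=b-\ip{c}{\lambda}>0,
\end{equation}
where $\epsilon_0>0$ is a sufficiently small constant. Such rates are in the interior of $\mathcal{C}$. Put $\bc_{j,m}=c_j$ on $A$, and define
\[
W=\ip{\bc}{\bQ},\qquad \sigma^2=\mathrm{var}\ip{c}{a}.
\]
We call $W$ the workload. Note that $\sigma^2\ge\epsilon_A(b-\epsilon)^2$ stays away from zero. An algorithm is \emph{heavy traffic optimal} at $\nu$ if $2\epsilon\E[W]/\sigma^2\to1$ as $\lambda\to\nu$. The letter $C$ denotes a constant that may change from line to line. All constants, including $\epsilon_0$, depend only on $(\mathcal{S}_m)$, $D_{max}$, $(\mu_j)$, $\nu$, $r$, $K$ and $\epsilon_A$, unless stated otherwise.

Let $b_m=h_m(c)$ and $\mathcal{F}_m=\{x\in\mathcal{C}_m:\ip{c}{x}=b_m\}$. Then $b=\sum_mb_m$ and $\mathcal{F}=\sum_m\mathcal{F}_m$. For $(j,m)\in A$, let
\[
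g_{j,m}=\min\{b_m-\ip{c}{s}:s\in\mathcal{S}_m,\ s_j>0\}.
\]
The \emph{basic} pairs are $B=\{(j,m)\in A:g_{j,m}=0\}$, and the non-basic pairs are $N=A\setminus B$. Finally, set
\[
\gamma=\tfrac12\big(\sqrt{J}\,s_{max}\big)^{1-J}.
\]

\begin{lem}\label{lem:geom}
(a) For $s\in\mathcal{S}_m$, the number $b_m-\ip{c}{s}$ is either zero or at least $2\gamma$.

(b) We can write $\nu=\sum_m\nu^m$ with $\nu^m\in\mathcal{F}_m$, so that $\nu^m_j>0$ exactly when $(j,m)\in B$. Also $\nu_j>0$ for all $j$, so every type occurs in $B$.

(c) If $p\ge0$ and $\nu$ maximizes $\ip{p}{\cdot}$ over $\mathcal{F}$, then $p=wc$ for some $w\ge0$.
\end{lem}
\begin{IEEEproof}
(a) This is clear for $J=1$. Otherwise, since $\mathcal{F}=\sum_m\mathcal{F}_m$, the space $c^\perp$ has a basis of $J-1$ differences of configurations. These are integer vectors of norm at most $\sqrt{J}s_{max}$. Their generalized cross product is a non-zero integer vector parallel to $c$. Its norm is at most $1/(2\gamma)$ by Hadamard's inequality, and $b_m-\ip{c}{s}$ is an integer divided by that norm.

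A linear function with an extremum at a relative interior point of a polytope is constant on the polytope. This gives (c). It also gives $\nu_j>0$, since $b>0$ prevents $\mathcal{F}$ from lying in $\{x_j=0\}$. The relative interior of a sum of convex sets is the sum of their relative interiors \cite[Corollary 6.6.2]{Roc}, so we may take $\nu^m$ in the relative interior of $\mathcal{F}_m$. Then $\nu^m_j=0$ exactly when $x_j$ vanishes on $\mathcal{F}_m$, which proves (b).
\end{IEEEproof}

\section{Pruned JSQ Routing and MaxWeight Scheduling}\label{sec:pruned}
We would like to route only to basic pairs. The router does not know the bottleneck facet, so it has to infer $B$ from the queue lengths.

A \emph{table} is a subset $T\subseteq A$ in which every type occurs. Its prices are
\[
p^T_j(\bq)=\min\{q_{j,m}:(j,m)\in T\}.
\]
For $p\in\mathbb{R}^J_+$, the pairs used by nearly optimal configurations are
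\[
\Gamma(p)=\{(j,m):\ \ip{p}{s}\ge h_m(p)-\gamma\|p\|\text{ for some }s\in\mathcal{S}_m\text{ with }s_j>0\}.
\]
A set $T$ is \emph{consistent} at $\bq$ if it is a table and $\Gamma(p^T(\bq))=T$.

\begin{algorithm}[h]
\caption{Pruned JSQ Routing and MaxWeight Scheduling}\label{alg}
\begin{enumerate}
\item \emph{Routing:} Let $T(t)$ be the first of the two sets $T(t-1)$ and $\Gamma(p^A(\bq(t)))$ that is consistent at $\bq(t)$. If neither is, let $T(t)=A$. Send the type-$j$ arrivals to a server $m_j^*$ that minimizes $q_{j,m}(t)$ subject to $(j,m)\in T(t)$.
\item \emph{Scheduling in mode P:} Server $m$ picks $\bar s^m\in\mathcal{S}_m$ maximizing $\ip{q^m(t)}{\cdot}$. It serves $\bar s^m_j$ jobs of type $j$, or all of them if there are fewer, counting the arrivals of the slot.
\item \emph{Scheduling in mode NP:} Let $n_{j,m}(t)$ be the number of type-$j$ jobs at server $m$ before the arrivals of the slot. If no job at the server is partly served, $t$ is a \emph{refresh slot}. The server then picks $\bar s^m$ as above and sets $s_{j,m}(t)=\min\{\bar s^m_j,n_{j,m}(t)\}$. Otherwise, it sets $s_{j,m}(t)=\min\{s_{j,m}(t-1),n_{j,m}(t)\}$.
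\end{enumerate}
\end{algorithm}

Each queue is served oldest first, so no job is interrupted in mode NP. In mode P, any order determined by the state may be used. Ties are broken before the arrivals, using the current state and a fresh random variable $\omega$. Ordinary JSQ is the variant with $T(t)=A$ for all $t$. If the servers are identical, $\Gamma(p)$ is symmetric in $m$ and only $A$ can be consistent, so the two routing rules coincide.

The state $X(t)$ consists of the table $T(t)$ and the lists of jobs, with their remaining sizes in mode P and their attained service in mode NP. In mode NP, it also records $s^m(t-1)$ for the servers that are not in a refresh slot. We start from the empty system with table $A$. Then $X(t)$ is a Markov chain, and only finitely many states have $\|\bq\|$ below any given bound. A long enough run of slots without arrivals returns it to the initial state. So it is irreducible and aperiodic on the reachable states.

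Write $\bD=\bq^+-\bq$ and $R=1+\|\bq\|$. In both modes,
\begin{gather}
\E[\bD\mid X,\omega]=\E[\ba-\bs\mid X,\omega],\qquad -D_{max}\bs\le\bD\le D_{max}(\ba+\bs),\label{eq:delta}\\
\E[\bQ\mid X,\ba,\bs]=\bq,\qquad \bQ\le D_{max}\bq.\label{eq:Q}
\end{gather}
In mode NP, these hold because each job contributes its conditional mean remaining size, which lies in $[1,D_{max}]$, and decisions do not depend on unobserved sizes. By (\ref{eq:arr}) and (\ref{eq:delta}), there is a constant $G\ge1$ with
\begin{equation}\label{eq:G}
\|\bq^+\|\ge\|\bq\|-G,\qquad \E[\|\bD\|^r\mid X]\le C.
\end{equation}

Let $\bq_\perp$ be the component of $\bq$ orthogonal to $\bc_B$, and let
\[
\tau(\epsilon)=\begin{cases}1,&r>3,\\ \log(1/\epsilon),&r=3,\\ \epsilon^{r-3},&2<r<3.\end{cases}
\]
Our main result is the following.

\begin{prop}\label{prop:main}
Consider the system of Section \ref{sec:model} with arbitrary servers, in mode P or NP, under Algorithm \ref{alg}. Assume (\ref{eq:arr}). The chain is positive recurrent for every $\lambda$ in the interior of $\mathcal{C}$. For $\nu$ in the relative interior of the facet $\mathcal{F}$, there are constants $\epsilon_0$ and $C$ such that, under (\ref{eq:ht}),
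\begin{equation}\label{eq:main}
\Big|\E[W]-\frac{\sigma^2}{2\epsilon}\Big|\le C\tau(\epsilon),\qquad
\E\|\bq_\perp\|\le C\tau(\epsilon),\qquad
\Big\|\E[\bQ]-\frac{\sigma^2}{2\epsilon}\frac{\bc_B}{\|\bc_B\|^2}\Big\|\le C\tau(\epsilon).
\end{equation}
Every policy satisfies
\begin{equation}\label{eq:lb}
\liminf_{t\to\infty}\E[W(t)]\ge\frac{\sigma^2}{2\epsilon}-\frac b2,
\end{equation}
even if it may preempt and migrate jobs and knows all future arrivals. Hence Algorithm \ref{alg} is heavy traffic optimal, and it is within an additive constant of optimal if $r>3$.
\end{prop}

In the notation of \cite[Proposition 1]{MSY}, $W=\sqrt{M}\ip{\bc^{(k)}}{\bq}$, so the limit stated there is the case of identical servers in mode P. That paper lists only second moments among its assumptions, but its proof applies a drift lemma that needs bounded increments. Bounded arrivals satisfy our moment condition for every $r$.

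We first prove stability and then carry out the three steps. Sections \ref{sub:stab} and \ref{sub:lb} and Lemma \ref{lem:cone} apply to ordinary JSQ as well.

\subsection{Stability}\label{sub:stab}
Let $L=L(X)$ be one plus the largest value that $H(\bq)-\ip{\bq}{\bs}$ can take in state $X$. Thus $L\ge1$ measures how far the actual service falls short of MaxWeight.

\begin{lem}\label{lem:lag}
There is a constant $\theta>0$ such that, for $k\in\{0,r-2\}$ and all $t$,
\[
\E[L(t)^{r-1}R(t)^{-k}]\le C\sum_{n=0}^te^{-\theta n}\,\E[R(t-n)^{-k}].
\]
\end{lem}
\begin{IEEEproof}
In mode P, $s_{j,m}<\bar s^m_j$ implies $q_{j,m}\le D_{max}s_{max}$. So $L\le C$ and the bound holds.

In mode NP, fix a server $m$ and a refresh slot. Regard $\bar s^m$ as a set of lanes, $\bar s^m_j$ of them for type $j$. Until the next refresh, each lane runs jobs back to back, and closes if it finds none. Since sizes are unobserved, we can supply them from independent infinite i.i.d.\ sequences, one for each lane. This defines independent renewal processes, and a refresh occurs no later than their first common renewal. The age of each process is a finite irreducible Markov chain. The product of their stationary laws is a strictly positive stationary law for the vector of ages. So every state of this finite vector chain is recurrent, and its return time to zero has a geometric tail. There are finitely many configurations, so the time between refresh slots has a geometric tail, uniformly in the state.

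Let $I_n$ be the event that $t-n$ is the last refresh slot up to $t$. Let $\bar s^m$ be the configuration picked then, and let $V=\sum_{u=t-n}^{t-1}\|\bD(u)\|$. On $I_n$,
\[
h_m(q^m(t))-\ip{q^m(t)}{\bar s^m}\le CV.
\]
If $s_{j,m}(t)<\bar s^m_j$, that queue held fewer than $s_{max}$ jobs in some slot of $[t-n,t]$, and so $q_{j,m}(t)\le D_{max}s_{max}+V$. Hence server $m$ contributes at most $C(1+V)$ to $L(t)$. By (\ref{eq:G}) and the inequalities of H\"older and Minkowski,
\[
\E[(1+V)^{r-1}\I(I_n)\mid X(t-n)]\le C(1+n)^{r-1}\,\Prob(I_n\mid X(t-n))^{1/r}.
\]
Also $R(t)^{-1}\le(1+Gn)R(t-n)^{-1}$ by (\ref{eq:G}). The geometric tail absorbs the polynomial factors in $n$. Summing over $n$ and $m$ completes the proof.
\end{IEEEproof}

If $T$ is the table in use and $p=p^T(\bq)$, then
\begin{equation}\label{eq:safe}
h_m(p)\le h_m(q^m)\quad\text{for all }m.
\end{equation}
Indeed, let $s$ attain $h_m(p)$. Whether $T=A$ or $T=\Gamma(p)$, every $j$ with $s_j>0$ has $(j,m)\in T$, and so $p_j\le q_{j,m}$. Next, (\ref{eq:delta}) and (\ref{eq:G}) give
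\begin{equation}\label{eq:quad}
\E[\|\bq^+\|^2-\|\bq\|^2\mid X]\le2\ip{\lambda}{p}-2H(\bq)+CL.
\end{equation}
If $\lambda$ is in the interior of $\mathcal{C}$, then $\lambda\in(1-\zeta)\mathcal{C}$ for some $\zeta>0$. By (\ref{eq:safe}), the right side of (\ref{eq:quad}) is at most $-2\zeta H(\bq)+CL$. Lemma \ref{lem:lag} with $k=0$ bounds $\E[L(t)]$. Summing over time and using (\ref{eq:H}), the time averages of $\E\|\bq(t)\|$ are bounded. So the chain is positive recurrent, and $\E\|\bq\|<\infty$ by Fatou's lemma. Letting $t\to\infty$ in Lemma \ref{lem:lag} gives
\begin{equation}\label{eq:lag}
\E[L^{r-1}]\le C,\qquad \E[L^{r-1}R^{2-r}]\le C\,\E[R^{2-r}].
\end{equation}

We will use two standard facts about a function $F\ge0$ of a stationary chain.
\begin{itemize}
\item[(S1)] If $\E[F^+-F\mid X]\le f_2(X)-f_1(X)$ with $f_1,f_2\ge0$, then $\E[f_1]\le\E[f_2]$.
\item[(S2)] If $F^+-F$ is integrable, then its mean is zero.
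\end{itemize}
To see them, note that $\min(F^+,n)-\min(F,n)$ has mean zero. It is at most $(F^+-F)\I(F<n)$, and its absolute value is at most $|F^+-F|$. Now let $n\to\infty$. In mode NP, (S2) also applies to functions of $\bQ$, by adjoining the unobserved sizes to the state.

\subsection{Lower Bound}\label{sub:lb}
From now on, assume (\ref{eq:ht}). Let $\xi=\ip{c}{a}-b$, and let $U=b-\ip{\bc}{\bs}\in[0,b]$ be the wasted capacity. Under any policy,
\[
W^+=W+\xi+U\ge\max(W+\xi,0).
\]
So $W(t)\ge\phi(t)$ on every sample path, where $\phi^+=\max(\phi+\xi,0)$ and $\phi(0)=0$. The means $\E[\phi(t)]$ increase to the stationary mean of this single-server queue. Kingman's identity \cite{Kin,ES} states that $2\epsilon\E[\phi]=\E[\xi^2]-\E[u^2]$, where the unused service $u\in[0,b]$ has mean $\epsilon$. This proves (\ref{eq:lb}).

The next lemma shows that small queues are rare, and expresses the distance from the lower bound in terms of waste. Let $U_0$ be the value that $U$ would take if no job arrived in the slot, so that $U\le U_0$. Let $\chi$ be the indicator of the event that $U_0>0$ or $(j,m_j^*)\in N$ for some $j$. It is a function of $(X,\omega)$. Since $U=0$ implies $\bs_N=0$,
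\begin{equation}\label{eq:chi}
U+\|\bs_N\|+\|\ba_N\|+\|\bD_N\|\le C\chi(1+\|a\|).
\end{equation}

\begin{lem}\label{lem:id}
In steady state,
\begin{gather}
\E[\chi]\le C\epsilon,\qquad \E[R^{2-r}]\le C\epsilon\tau(\epsilon),\label{eq:rare}\\
|\E\ip{\bq_N}{\ba-\bs}|\le C\epsilon.\label{eq:N}
\end{gather}
If $\bv_B=\bc_B$, all entries of $\bv$ lie in $[0,2]$, and $U_{\bv}=U+\ip{\bv-\bc}{\ba-\bs}$, then
\begin{equation}\label{eq:king}
\Big|\E\ip{\bv}{\bq}-\frac{\sigma^2}{2\epsilon}-\frac1\epsilon\E[\ip{\bv}{\bq}U_{\bv}]\Big|\le C.
\end{equation}
\end{lem}
\begin{IEEEproof}
Applying (S2) to $W$ gives $\E[U]=\epsilon$. By Lemma \ref{lem:geom}(a),
\[
\epsilon_A\Prob(U_0>0)\le\Prob(U>0)\le\epsilon/(2\gamma).
\]
Applying (S2) to each non-basic queue gives
\[
\sum_j\lambda_j\Prob((j,m_j^*)\in N)=\E\|\bs_N\|_1\le C\,\Prob(U>0).
\]
Since $\lambda_j\ge\nu_j/2>0$ for small $\epsilon_0$, we get $\E[\chi]\le C\epsilon$.

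For $0<\vartheta\le1$, we have $e^{-\vartheta W^+}\ge e^{-\vartheta(W+\xi)}-\vartheta e^bU$. Taking expectations,
\[
(\E[e^{-\vartheta\xi}]-1)\,\E[e^{-\vartheta W}]\le\vartheta e^b\epsilon.
\]
Since $\E[\xi]<0$ and $\Prob(\xi=-b)\ge\epsilon_A$,
\[
\E[e^{-\vartheta\xi}]-1\ge\E[e^{-\vartheta\xi}-1+\vartheta\xi]\ge\epsilon_A\vartheta^2b^2/2.
\]
Take $\vartheta=1/x$ and use $W\le CR$. This gives $\Prob(R\le x)\le C\epsilon x$ for $x\ge1$. Therefore
\[
\E[R^{2-r}]=(r-2)\int_1^\infty x^{1-r}\Prob(R\le x)\,dx\le C\int_1^\infty x^{1-r}\min(\epsilon x,1)\,dx\le C\epsilon\tau(\epsilon).
\]

Since $\E\|\bq\|<\infty$, (S2) applies to $\|\bq_N\|^2$ and to $\ip{\bv}{\bQ}^2$. The increment of $\ip{\bv}{\bQ}$ is $\xi+U_{\bv}$. Using (\ref{eq:delta}) and (\ref{eq:Q}), we obtain
\begin{align*}
0&=2\E\ip{\bq_N}{\ba-\bs}+\E\|\bD_N\|^2,\\
0&=-2\epsilon\E\ip{\bv}{\bq}+2\E[\ip{\bv}{\bq}U_{\bv}]+\E[(\xi+U_{\bv})^2].
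\end{align*}
The indicator $\chi$ is independent of $a$. So (\ref{eq:chi}) gives $\E\|\bD_N\|^2\le C\epsilon$ and $|\E[(\xi+U_{\bv})^2]-\sigma^2|\le C\epsilon$. This proves (\ref{eq:N}) and (\ref{eq:king}).
\end{IEEEproof}

\subsection{State Space Collapse}\label{sub:ssc}
A non-basic queue need not drain while the other queues are long. We therefore first show collapse onto a cone in which the non-basic queues can vary. For a table $T$, let
\[
d_T(\bq)=H(\bq)-\ip{\nu}{p^T(\bq)}.
\]
For $T\in\{A,B\}$, let $\mathcal{K}_T=\{\by\ge0:d_T(\by)=0\}$, and let $Z_T$ be the distance from $\bq$ to $\mathcal{K}_T$. The \emph{projection} of $\bq$ is the nearest point of this cone.

\begin{lem}\label{lem:cone}
Let $T\in\{A,B\}$.

(a) We have $0\le d_B\le d_A$, and $\mathcal{K}_T$ is a polyhedral cone. For every $\by\in\mathcal{K}_T$, there is $w\ge0$ with
\begin{equation}\label{eq:cone}
p^T(\by)=wc,\qquad \by_B=w\bc_B,\qquad h_m(y^m)=wb_m\ \text{ for all }m.
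\end{equation}

(b) There is a constant $\delta>0$ such that $d_T(\bq)\ge\delta Z_T$ for all $\bq\ge0$.

(c) Let $\epsilon_0\le\delta/2$ and $\alpha\in\{2,r\}$. In every state whose table is $T$,
\begin{equation}\label{eq:Z}
\E[(Z_T^+)^\alpha\mid X]\le Z_T^\alpha-\frac\delta2Z_T^{\alpha-1}+CL^{\alpha-1}.
\end{equation}
\end{lem}
\begin{IEEEproof}
(a) Write $p=p^T(\by)$. By Lemma \ref{lem:geom}(b),
\[
d_T(\by)=\sum_m\big(h_m(y^m)-\ip{\nu^m}{y^m}\big)+\sum_{(j,m)\in B}\nu^m_j(y_{j,m}-p_j).
\]
Every term is non-negative, and $p^B\ge p^A$ gives $d_B\le d_A$. The function $d_T$ is a maximum of finitely many linear functions, so $\mathcal{K}_T=\{\by\ge0:d_T(\by)\le0\}$ is a polyhedral cone.

If $d_T(\by)=0$, then $y_{j,m}=p_j$ on $B$ and $h_m(y^m)=\ip{p}{\nu^m}$. Any $x\in\mathcal{F}_m$ uses only basic pairs, so $\ip{p}{x}=\ip{y^m}{x}\le\ip{p}{\nu^m}$. Summing over $m$ shows that $\nu$ maximizes $\ip{p}{\cdot}$ over $\mathcal{F}$. Lemma \ref{lem:geom}(c) now gives (\ref{eq:cone}).

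(b) Hoffman's bound \cite{Hof} states that the distance to a non-empty polyhedron is at most a constant times the largest violation of its defining inequalities. For $\bq\ge0$, that violation is $d_T(\bq)$.

(c) Let $\by$ be the projection of $\bq$ on $\mathcal{K}_T$, and put $\bz=\bq-\by$. The selected pairs satisfy $q_{j,m_j^*}=p_j^T(\bq)$ and $y_{j,m_j^*}\ge p^T_j(\by)$. Since $d_T(\by)=0$ and $p^T$ is $1$-Lipschitz,
\begin{align*}
\E[\ip{\bz}{\bD}\mid X]&\le\ip{\lambda}{p^T(\bq)-p^T(\by)}-H(\bq)+L+H(\by)\\
&=-d_T(\bq)+\ip{\lambda-\nu}{p^T(\bq)-p^T(\by)}+L\le-\frac\delta2Z_T+L.
\end{align*}
By Taylor's theorem,
\[
(Z_T^+)^\alpha\le\|\bz+\bD\|^\alpha\le Z_T^\alpha+\alpha Z_T^{\alpha-2}\ip{\bz}{\bD}+C\big(Z_T^{\alpha-2}\|\bD\|^2+\|\bD\|^\alpha\big).
\]
The conditional mean of the right side is at most $Z_T^\alpha-\delta Z_T^{\alpha-1}+C(Z_T^{\alpha-2}L+1)$. For $\alpha=2$ this gives (\ref{eq:Z}), and for $\alpha=r$ we apply Young's inequality to $Z_T^{r-2}L$.
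\end{IEEEproof}

We now use the pruning rule. The next lemma shows that the table $B$ is kept near $\mathcal{K}_B$, and that $\|\bq\|^2$ has a strong negative drift under any other table.

\begin{lem}\label{lem:lock}
There is a constant $\eta_0\in(0,1)$ such that the following hold for all $\bq\ge0$, $\bq\ne0$.

(a) If $Z_B\le\eta_0\|\bq\|$, then $B$ is consistent at $\bq$.

(b) If Algorithm \ref{alg} selects a table $T\ne B$ at $\bq$, then $d_T(\bq)\ge\eta_0\|\bq\|$.
\end{lem}
\begin{IEEEproof}
Both statements are invariant under scaling of $\bq$. We have $g_{j,m}=0$ on $B$ and $g_{j,m}\ge2\gamma$ on $N$. By continuity,
\begin{equation}\label{eq:Gamma}
\Gamma(p)=B\quad\text{for all $p$ in a neighborhood of $wc$, whenever } w>0.
\end{equation}

(a) A unit vector $\by\in\mathcal{K}_B$ has $p^B(\by)=wc$ with $wb=H(\by)>0$. So $B$ is consistent in a neighborhood of $\by$. Compactness of the set of these unit vectors gives (a).

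(b) By (\ref{eq:safe}), $d_T(\bq)\ge0$ for the selected table. If (b) fails for every $\eta_0$, there are unit vectors $\bq_n\to\by$ and a fixed table $T\ne B$, selected at each $\bq_n$, with $d_T(\bq_n)\to0$. Put $p=p^T(\by)$. Passing to the limit in (\ref{eq:safe}),
\[
\max_{x\in\mathcal{C}}\ip{p}{x}=\sum_mh_m(p)\le H(\by)=\ip{\nu}{p}.
\]
Since $H(\by)>0$, Lemma \ref{lem:geom}(c) gives $p=wc$ with $w>0$. By (\ref{eq:Gamma}), $\Gamma(p^T(\bq_n))=B\ne T$ for large $n$. So $T$ is not consistent at $\bq_n$. This means that $T=A$ and that the second candidate, $\Gamma(p^A(\bq_n))=B$, was rejected. But $0\le d_B(\by)\le d_A(\by)=0$, so $\by\in\mathcal{K}_B$. By (a), $B$ is consistent at $\bq_n$ for large $n$, which is a contradiction.
\end{IEEEproof}

\begin{prop}\label{prop:ssc}
Assume (\ref{eq:arr}) and (\ref{eq:ht}), with $\epsilon_0$ sufficiently small. Under Algorithm \ref{alg}, $\E[Z_B]\le C$. For each $\kappa\in(0,1]$, the event
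\[
\mathcal{X}_\kappa=\{T\ne B\}\cup\{Z_B+L\ge\kappa R\}
\]
satisfies $\E[R\,\I(\mathcal{X}_\kappa)]\le C_\kappa\,\epsilon\tau(\epsilon)$, where $C_\kappa$ may also depend on $\kappa$.
\end{prop}
\begin{IEEEproof}
Let $\alpha\in\{2,r\}$. Choose $C_1>0$, depending only on $G$ and $r$, so that
\[
(x-G)^{2-\alpha}\le x^{2-\alpha}(1+C_1/x)\quad\text{for }x\ge2G.
\]
Set $\eta=\min\{\eta_0,\delta/(4C_1)\}$ and $\eta_1=\min\{\eta_0,\delta\eta\}$, and take $\epsilon_0\le\eta_1/2$. Call a state \emph{locked} if $T=B$ and $Z_B<\eta\|\bq\|$. Define
\[
\Psi=\begin{cases}Z_B&\text{in a locked state},\\ \eta\|\bq\|&\text{otherwise},\end{cases}
\qquad F=\Psi^\alpha\|\bq\|^{2-\alpha},
\]
with $F=0$ at $\bq=0$. In every state, $F\le\eta^\alpha\|\bq\|^2$. We show that, for a constant $\delta'>0$,
\begin{equation}\label{eq:F}
\E[F^+-F\mid X]\le\big(-\delta'\Psi^{\alpha-1}+CL^{\alpha-1}\big)R^{2-\alpha}.
\end{equation}
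If $\|\bq\|<2G$, the left side, $\Psi$ and $R$ are bounded above, so (\ref{eq:F}) holds for large $C$. Suppose then that $\|\bq\|\ge2G$, so that $\|\bq\|\le R\le2\|\bq\|$.

\emph{The state is not locked.} Then $d_T(\bq)\ge\eta_1\|\bq\|$, by Lemma \ref{lem:lock}(b) if $T\ne B$ and by Lemma \ref{lem:cone}(b) if $T=B$. Also $F=\eta^\alpha\|\bq\|^2$ and $\|p^T(\bq)\|\le\|\bq\|$. So (\ref{eq:quad}) gives
\[
\E[F^+-F\mid X]\le\eta^\alpha\big(-\eta_1\|\bq\|+CL\big).
\]
Either $CL\le\eta_1\|\bq\|/2$, or $R/L$ is bounded by a constant. In the latter case, $L$ is at most a constant times $L^{\alpha-1}R^{2-\alpha}$. Since $\Psi^{\alpha-1}R^{2-\alpha}\le\|\bq\|$, (\ref{eq:F}) follows.

\emph{The state is locked.} If $Z_B^+<\eta\|\bq^+\|$, the router keeps $B$ by Lemma \ref{lem:lock}(a), and $\Psi^+=Z_B^+$. Otherwise, $\Psi^+=\eta\|\bq^+\|\le Z_B^+$. In both cases, (\ref{eq:G}) gives $F^+\le(Z_B^+)^\alpha(\|\bq\|-G)^{2-\alpha}$. By (\ref{eq:Z}),
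\begin{align*}
\E[F^+\mid X]&\le\|\bq\|^{2-\alpha}\Big(1+\frac{C_1}{\|\bq\|}\Big)\Big(Z_B^\alpha-\frac\delta2Z_B^{\alpha-1}+CL^{\alpha-1}\Big)\\
&\le F+\|\bq\|^{2-\alpha}\Big(\big(C_1\eta-\tfrac\delta2\big)Z_B^{\alpha-1}+CL^{\alpha-1}\Big).
\end{align*}
Since $C_1\eta\le\delta/4$, (\ref{eq:F}) holds here too.

Apply (S1) to (\ref{eq:F}) with $\alpha=2$ and with $\alpha=r$. Using (\ref{eq:lag}) and (\ref{eq:rare}),
\[
\E[\Psi]\le C,\qquad \E[(\Psi+L)^{r-1}R^{2-r}]\le C\epsilon\tau(\epsilon).
\]
Since $Z_B\le\|\bq\|$, we always have $Z_B\le\Psi/\eta$, and so $\E[Z_B]\le C$. On $\mathcal{X}_\kappa$, we have $\Psi+L\ge\eta\kappa R$. Hence $R\le(\eta\kappa)^{1-r}(\Psi+L)^{r-1}R^{2-r}$ on this event, which proves the second bound.
\end{IEEEproof}

\subsection{Upper Bound}\label{sub:ub}
We first show that, outside $\mathcal{X}_\kappa$, capacity is wasted only by serving a long non-basic queue. Let $\by$ be the projection of $\bq$ on $\mathcal{K}_B$, with $w$ as in (\ref{eq:cone}). Then
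\[
\ip{\bq}{\bs}\ge H(\bq)-L\ge wb-CZ_B-L,\qquad \ip{\bq_B}{\bs}\le w\ip{\bc}{\bs}+CZ_B.
\]
Subtracting, we get a constant $C_2$ with
\begin{equation}\label{eq:waste}
wU\le\ip{\bq_N}{\bs}+C_2(Z_B+L).
\end{equation}
Fix $\kappa=\min\{1/2,\gamma/(2C_2b\sqrt{JM})\}$. Outside $\mathcal{X}_\kappa$, we have $\|\by\|\ge R-1-Z_B\ge R/2$, and so $w\ge R/(2b\sqrt{JM})$ by (\ref{eq:H}). If also $U>0$, then $U\ge2\gamma$, and (\ref{eq:waste}) gives $\ip{\bq_N}{\bs}\ge\gamma R/(2b\sqrt{JM})$. Thus, in every slot,
\begin{equation}\label{eq:RU}
R\,\I(U>0)\le R\,\I(\mathcal{X}_\kappa)+C\ip{\bq_N}{\bs}.
\end{equation}

Non-basic queues receive work only when $T\ne B$, and $a$ is independent of the state. So Proposition \ref{prop:ssc} gives
\begin{equation}\label{eq:aN}
\E[R\,\|\ba_N\|_1]\le C\,\E[R\,\I(\mathcal{X}_\kappa)]\le C\epsilon\tau(\epsilon).
\end{equation}
By (\ref{eq:N}) and (\ref{eq:aN}), $\E\ip{\bq_N}{\bs}\le C\epsilon\tau(\epsilon)$. Substituting in (\ref{eq:RU}),
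\begin{equation}\label{eq:RU2}
\E[R\,\I(U>0)]\le C\epsilon\tau(\epsilon).
\end{equation}

Now take $\bv=\bc+\mathbf{1}_N$, where $\mathbf{1}$ is the all-ones vector. Then $U_{\bv}\le b\,\I(U>0)+\|\ba_N\|_1$ and $\ip{\bv}{\bq}\le CR$. Since $\E[\bQ]=\E[\bq]$, (\ref{eq:king}), (\ref{eq:aN}) and (\ref{eq:RU2}) yield
\[
\E[W]+\E\|\bq_N\|_1\le\frac{\sigma^2}{2\epsilon}+C\tau(\epsilon).
\]
Taking $\bv=\bc$ in (\ref{eq:king}) gives $\E[W]\ge\sigma^2/(2\epsilon)-C$, because $U\ge0$. These two inequalities prove the first bound in (\ref{eq:main}), and show that $\E\|\bq_N\|_1\le C\tau(\epsilon)$. The second bound follows from
\[
\|\bq_\perp\|\le\|\bq-w\bc_B\|\le Z_B+\|\bq_N\|.
\]
For the third, take expectations in $\bq=\ip{\bc_B}{\bq}\bc_B/\|\bc_B\|^2+\bq_\perp$ and use $\E\ip{\bc_B}{\bq}=\E[W]-\E\ip{\bc_N}{\bq}$. This proves Proposition \ref{prop:main}.

\section{JSQ Routing and MaxWeight Scheduling}\label{sec:jsq}
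We now return to the routing rule of \cite{MSY}, in which the table is always $A$. Let $\beta=\|\bc_B\|^2$, and define
\[
\rho=1+\frac1\beta\sum_{(j,m)\in N}c_j^2,\qquad
\bar\rho=1+\frac1\beta\sum_{(j,m)\in N}c_j(c_j+g_{j,m}).
\]

\begin{prop}\label{prop:jsq}
Consider the system of Section \ref{sec:model} with arbitrary servers, in mode P or NP, under ordinary JSQ routing and the scheduling rule of Algorithm \ref{alg}. Assume (\ref{eq:arr}) and (\ref{eq:ht}), with $\epsilon_0$ sufficiently small. Then
\begin{equation}\label{eq:jsq}
\rho\,\frac{\sigma^2}{2\epsilon}-C\epsilon^{-1/(r-1)}\le\E[W]\le\bar\rho\,\frac{\sigma^2}{2\epsilon}+C\epsilon^{-1/(r-1)}.
\end{equation}
In particular, the algorithm is heavy traffic optimal at $\nu$ if and only if $c_j=0$ for every $(j,m)\in N$. If $N$ is empty, the stronger bounds (\ref{eq:main}) hold.
\end{prop}

The proof shows that the basic queues alone hold the optimal workload, to first order. Whatever JSQ places in the non-basic queues is excess.

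\subsection{State Space Collapse}
Since the table is always $A$, inequality (\ref{eq:Z}) holds with $T=A$ in every state. By (S1) and (\ref{eq:lag}),
\begin{equation}\label{eq:ZA}
\E[(Z_A+L)^{r-1}]\le C.
\end{equation}
Let $\by$ be the projection of $\bq$ on $\mathcal{K}_A$, with $w$ as in (\ref{eq:cone}). Then
\begin{equation}\label{eq:y}
wc_j\le y_{j,m}\le w(c_j+g_{j,m})\quad\text{for }(j,m)\in A.
\end{equation}
The first inequality follows from $p^A(\by)=wc$. For the second, let $s$ attain $g_{j,m}$. Since $s_j\ge1$, the first inequality gives
\[
wb_m\ge\ip{y^m}{s}\ge w\ip{c}{s}+(y_{j,m}-wc_j).
\]

\subsection{Lower and Upper Bounds}
Take $\bv=\bc_B$, so that $U_{\bv}=b-\ip{\bc_B}{\bs}-\ip{\bc_N}{\ba}$. By (\ref{eq:cone}),
\[
wU_{\bv}+\ip{\by_N}{\ba-\bs}=\big(H(\by)-\ip{\by}{\bs}\big)+\ip{\by_N-w\bc_N}{\ba}.
\]
The first term on the right lies between $0$ and $L+CZ_A$. For the second, a pair $(j,m)$ selected by JSQ satisfies
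\[
0\le y_{j,m}-wc_j=(y_{j,m}-q_{j,m})+\big(p^A_j(\bq)-p^A_j(\by)\big)\le2Z_A.
\]
The left side of the identity vanishes when $\chi=0$. Also, $|\ip{\bc_B}{\bq}/\beta-w|\le CZ_A$ and $\|\bq_N-\by_N\|\le Z_A$. Together with (\ref{eq:chi}), these facts give
\[
\Big|\frac1\beta\ip{\bc_B}{\bq}U_{\bv}+\ip{\bq_N}{\ba-\bs}\Big|\le C(Z_A+L)\chi(1+\|a\|).
\]
By independence of $a$, H\"older's inequality, (\ref{eq:rare}) and (\ref{eq:ZA}), the right side has mean at most $C\epsilon^{1-1/(r-1)}$. Using (\ref{eq:N}) and then (\ref{eq:king}),
\[
\Big|\E\ip{\bc_B}{\bq}-\frac{\sigma^2}{2\epsilon}\Big|\le C\epsilon^{-1/(r-1)}.
\]
By (\ref{eq:ZA}), the same estimate holds with $\beta\E[w]$ in place of $\E\ip{\bc_B}{\bq}$, and $|\E[W]-\E\ip{\bc}{\by}|\le C$. Finally, (\ref{eq:y}) gives $\rho\beta w\le\ip{\bc}{\by}\le\bar\rho\beta w$. This proves (\ref{eq:jsq}).

The errors in (\ref{eq:jsq}) are $o(1/\epsilon)$ because $r>2$. If $c_j=0$ for all non-basic pairs, then $\rho=\bar\rho=1$, and otherwise $\rho>1$. This proves the criterion. If $N$ is empty, the table is always $A=B$. The pruning rule entered the proof of Proposition \ref{prop:ssc} only to retain $B$ and to handle other tables. So that proof and Section \ref{sub:ub} apply unchanged, and Proposition \ref{prop:jsq} follows.

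\subsection{Nearly Identical Servers}
Consider one resource, two job types, and integers $k\ge1$ and $M\ge2$. A type-$1$ job needs $2k+1$ units and a type-$2$ job needs $2$ units. Server $1$ has $2k+1$ units, and every other server has $2k+2$. The maximal configurations are $(1,0)$ and $(0,k)$ at server $1$, and $(1,0)$ and $(0,k+1)$ elsewhere.

Take $c$ proportional to $(k,1)$. Then $\mathcal{F}_1$ is the segment from $(1,0)$ to $(0,k)$, and $\mathcal{F}_m=\{(0,k+1)\}$ for $m\ge2$. So $\mathcal{F}$ is a facet, $N=\{(1,m):m\ge2\}$, and
\[
\rho=\frac{M(k^2+1)}{k^2+M},\qquad \bar\rho=\rho+\frac{(M-1)k}{k^2+M}.
\]
For $k=1$ and $M=2$, the heavy traffic workload of JSQ is between $4/3$ and $5/3$ times the optimum. As $k\to\infty$, both $\rho$ and $\bar\rho$ tend to $M$, although the ratio of the server capacities tends to one. Pruned JSQ is heavy traffic optimal at every relative interior point of this facet, by Proposition \ref{prop:main}.

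\section{Conclusions}
For a slotted cluster with bounded job sizes and a single bottleneck facet, we determined exactly when JSQ with MaxWeight minimizes the heavy traffic workload. Pruning the routing table restores optimality for arbitrary servers, with a bounded additive gap when arrivals have a bounded moment of order above three. Neither preemption nor knowledge of individual job sizes is needed if the sizes of each type are i.i.d.\ with a known distribution.

We did not optimize the constants, which can grow quickly with the size of the cluster and of its configurations. The non-preemptive result uses slotted time, which lets several jobs finish simultaneously. Corner points of the capacity region, and power-of-two-choices routing for non-identical servers, are not covered.

\end{document}
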